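# Directed Cyclic Graphs among $p$ Random Functions of Effective Rank $r$ Can Be Learned from $(r\log p)^{1/3}$ Subjects, and No Fewer

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies with multivariate functional data often have fewer subjects than curves, and far fewer subjects than basis coefficients. We determine how many subjects are needed to learn the causal graph of a functional linear structural equation model with feedback. The effect matrices are drawn once from a matrix-variate normal law, as in the prior of Roy, Wong and Ni (2023). For $p$ curves with decaying spectra of effective rank $r\ge\log^2p$, we prove that order $(r\log p)^{1/3}$ subjects are necessary and sufficient. The upper bound covers stable graphs of bounded degree with arbitrarily overlapping cycles. It allows Gaussian exogenous variables, unknown bases and measurement error, and it is attained in polynomial time. We show that the inner products between subjects obey a scalar structural equation model on the same graph, and that their third moments satisfy a fixed-point equation from which the direct causes of each node can be computed. For a fixed number of curves, we remove the decay condition for all but finitely many values of the overall effect size.

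## 1 Introduction

**Motivation.** Roy et al. (2023) proposed FENCE, a linear model for causal relationships among random functions that permits directed cycles. Their identifiability theorem concerns the population distribution, and it assumes disjoint cycles and non-Gaussian exogenous variables. Their data are far from the population limit: the EEG study has 64 curves of 256 points each, in groups of 45 and 77 subjects. Several of their simulations also have more basis coefficients than subjects, so that LiNGAM cannot be run at all. This leads to a basic question. How many subjects does it take to learn a cyclic graph among curves?

**Challenges.** There are three obstacles. (i) Cyclic linear models are in general identifiable only up to an equivalence class, even with non-Gaussian errors. (ii) With fewer subjects than the effective dimension of a single curve, the effect operators cannot be estimated. There are then no residuals on which to test independence. (iii) The number of curves may exceed the number of subjects, and feedback spreads dependence through the whole graph.

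**Related work.** Acyclic functional models have been studied by Lee and Li (2022), Zhou et al. (2023), Yang et al. (2024) and Li and Tan (2026); see Ni (2026) for a review. For scalar cyclic models, Lacerda et al. (2008) and Dai et al. (2026) describe the non-Gaussian equivalence classes. Hütter and Rigollet (2019) obtain estimation rates from interventional data.

The idea that randomly oriented high-dimensional mechanisms reveal causal direction through traces is due to Janzing et al. (2010). The closest work on small samples is Zscheischler et al. (2011). Its theory covers two variables without noise, with a sample size proportional to the dimension. We are not aware of a published guarantee for recovering a cyclic graph from a sample sublinear in the dimension of a node.

We use several known tools. Estimating traces by cycles of inner products goes back to Li et al. (2014) and Kong and Valiant (2017). The cube-root scale is that of the Wishart-to-Gaussian transition of Jiang and Li (2015) and Bubeck et al. (2016), whose density comparison we adapt. The propagation of inner products through wide random maps is familiar from mean-field network theory (Sompolinsky et al., 1988). Our algorithm combines the linear program of Cai et al. (2011) with a modified tensor power iteration (Anandkumar et al., 2014).

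**Contributions.**

1. We compute the traces of products of up to three covariance blocks in a random cyclic model, with errors uniform over large graphs. They yield a fixed-point equation for the direct causes of each node (Proposition 2.1 and Lemma 2.1).
2. We give a polynomial-time estimator that recovers the whole graph from order $(r\log p)^{1/3}$ subjects. It needs no disjoint cycles, non-Gaussianity or separate faithfulness assumption (Theorem 2.1). Posterior concentration on the true graph follows (Corollary 3.1).
3. We prove a lower bound that matches in both $r$ and $p$ (Theorem 2.2).
4. For fixed $p$, we show that the cube-root sample size also suffices without spectral decay, outside finitely many effect sizes (Theorem 2.3).

## 2 Model Definition and Causal Learnability

### 2.1 Notations

The graph $\mathcal G$ has vertex set $[p]=\{1,\dots,p\}$, with $p\ge2$, and no self-loops. The parents of $j$ form the set $\mathrm{pa}(j)$. We write $e_j$ for the standard basis vectors of $\mathbb R^p$ and $E_j$ for the projection onto the $j$th block of a stacked vector. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

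Symmetric matrices and three-way arrays are identified with multilinear forms, so that $F(z,z,\cdot)$ is a vector. Positive constants $c,C$, and those in $O(\cdot)$, depend only on the numbers $L\ge2$ and $d$ below. They may change from line to line.

### 2.2 Model framework

Following Roy et al. (2023), curve $j$ has a causally embedded part with coefficients $\alpha_j\in\mathbb R^K$ and is observed at $m_j$ locations:
$$
\alpha_j=\sum_{l\in\mathrm{pa}(j)}B_{jl}\alpha_l+\epsilon_j,\qquad X_j=\Phi_j\alpha_j+\beta_j+\zeta_j\in\mathbb R^{m_j}.\tag{2.1}
$$
The basis matrix $\Phi_j$ is unknown and has orthonormal columns. The term $\beta_j$ is a non-causal remainder, and $\zeta_j$ is measurement error. The matrix $B=(B_{jl})$ is shared by all subjects. Given $B$, we observe $n$ independent copies of $X$.

Write $\Omega_j=\mathrm{Cov}(\epsilon_j)$ and
$$
\Omega=\mathrm{diag}(\Omega_1,\dots,\Omega_p),\qquad A=(I-B)^{-1},\qquad \Sigma=A\Omega A^\top .
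$$
The matrices $\Omega_j$ are deterministic and unknown.

### 2.3 Causal learnability

**Definition 2.1** (*Causal learnability*). A class of models is learnable from $n$ subjects with error $\pi$ if one estimator returns $\mathcal G$ with probability at least $1-\pi$ under every model in the class. The probability is over both $B$ and the subjects.

**Assumption 1** (*Matrix-normal effects*). The entries of $B$ are independent, and those of $B_{jl}$ are $N(0,\gamma_{jl}/K)$. The strength $\gamma_{jl}$ is positive if $l\to j$ and zero otherwise.

This is the slab prior of FENCE, and the type of law used in its simulations, with a separate unknown variance for each edge. The scaling gives $\mathbb E\|B_{jl}x\|^2=\gamma_{jl}\|x\|^2$. Put $\Gamma=(\gamma_{jl})$ and $W=I-\Gamma$, and let $w_j^\top$ be row $j$ of $W$.

**Assumption 2** (*Stability and degree*). The series $W^{-1}=\sum_{k\ge0}\Gamma^k$ converges, and its row and column sums are at most $L$. Each node has at most $d$ parents and at most $d$ children.

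For fixed $p$, this only asks that $\Gamma$ have spectral radius below one. Cycles may overlap in any way.

**Assumption 3** (*Effective rank*). For some $r\le K$ and all $j$,
$$
\|\Omega_j\|\le L,\qquad \operatorname{tr}\Omega_j\le Lr,\qquad \operatorname{tr}\Omega_j^2\ge r/L .
$$

For example, the $k$th eigenvalue may be $\{1+(k/r)^2\}^{-1}$, for any $K\ge r$. We write $\kappa=K/r$. A large $\kappa$ means that the spectrum has decayed before the basis is truncated.

**Assumption 4** (*Noise*). The vector $(\epsilon,\beta,\zeta)$ is independent of $B$. It is a linear image of independent centered variables with variance one and sub-Gaussian norm at most $L$. The vectors $\epsilon_1,\dots,\epsilon_p,\beta,\zeta_1,\dots,\zeta_p$ are mutually uncorrelated. Further, $\mathrm{Cov}(\zeta_j)=\nu_jI$ with $m_j\nu_j\le Lr$, and for some $\eta\le1$,
$$
\|\mathrm{Cov}(\beta)\|\le L,\qquad \operatorname{tr}\mathrm{Cov}(\beta_j)\le\eta r .
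$$

Gaussian variables and finite Gaussian mixtures are both allowed. The measurement error may have as much total variance as the signal. The estimator may use $K,r,L,d,\eta$ and the $\nu_j$.

**Theorem 2.1.** *There are constants $\kappa_0,c,C$ with the following property. Suppose that Assumptions 1–4 hold, $K\ge\kappa_0r$, $3\le n\le r$ and $\log p\le q\le n$. Suppose also that*
$$
\delta:=\sqrt{rq/n^3}+\eta\le c .
$$
*Then, with probability at least $1-Ce^{-q}$, the polynomial-time estimator of Section 3 satisfies*
$$
\max_{j,l}|\hat\gamma_{jl}-\gamma_{jl}|\le C\delta .
$$
*In particular, let every edge have strength at least $\gamma_*\in(0,1]$, and let $\eta\le c\gamma_*$ and $\log^2p\le r$. Then thresholding $\hat\Gamma$ at $\gamma_*/2$ learns $\mathcal G$ with error $C/p$ whenever*
$$
C\,(r\log p/\gamma_*^2)^{1/3}\le n\le r .
$$

The sample size does not depend on $K$ or on the $m_j$. Its dependence on $r$ and $p$ cannot be improved.

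**Theorem 2.2.** *Let $r$ be a multiple of 4 and let $K\ge4r$. Consider the models satisfying Assumptions 1–4 with $L=2$, $d=1$, Gaussian $\epsilon$, $\beta=\zeta=0$ and all edge strengths equal to $1/2$. There are absolute constants $c,p_0$ such that the following hold.*

*(a) If $p\ge p_0$, $\log p\le r$ and $n^3\le c\,r\log p$, then every estimator recovers $\mathcal G$ with probability at most $e^{-c\sqrt p}$ under some such model.*

*(b) If $p=2$ and $n^3/r\to0$, then every estimator recovers $\mathcal G$ with probability at most $1/2+o(1)$ under some such model.*

For fixed $p$, the condition $K\ge\kappa_0r$ can be dropped at the cost of finitely many exceptions.

**Theorem 2.3.** *Fix $p$ and a nonnegative $p\times p$ matrix $\Gamma^0$ with zero diagonal. Let $r=K\to\infty$. Suppose that $K^{-1}\operatorname{tr}\Omega_j^k\to\omega_{jk}$ for $k=1,2,3$, with $\omega_{j2}>\omega_{j1}^2$. There is a finite set $\mathcal F$, depending only on $\Gamma^0$ and $(\omega_{jk})$, with the following property. If Assumptions 1–4 hold with $\Gamma=\gamma\Gamma^0$, $\gamma\notin\mathcal F$ and $\eta\to0$, then the estimator (3.3) is consistent for $\Gamma$ whenever $n^3/K\to\infty$.*

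The inequality on $\omega_{j2}$ excludes only asymptotically white exogenous variables.

Both upper bounds rest on one calculation. Define $\sigma,h,v,t\in\mathbb R^p$ by
$$
(W\sigma)_j=\frac{\operatorname{tr}\Omega_j}{K},\qquad h=\Gamma\sigma,\qquad v_j=\frac{\operatorname{tr}(\Omega_j+h_jI)^2}{r},\qquad t_j=\frac{\operatorname{tr}(\Omega_j+h_jI)^3}{r}.
$$
Let $V=\mathrm{diag}(v)$, $M=W^{-1}VW^{-\top}$ and $P=M^{-1}$. Define symmetric trilinear forms by
$$
F(z,z,z)=\sum_k\Big\{\frac{t_k}{v_k^3}(Wz)_k^3+\frac{3\sigma_k}{v_k^2}(Wz)_k^2(\Gamma z)_k\Big\},\qquad T(u,u,u)=F(Mu,Mu,Mu).\tag{2.2}
$$

**Proposition 2.1.** *Under Assumptions 1–3, let $q\ge\log p$. With probability at least $1-Ce^{-q}-Cpe^{-cK}$, we have $\|A\|\le C$ and, for all $j,k,l$,*
$$
|\operatorname{tr}\Sigma_{jj}-K\sigma_j|+|\operatorname{tr}(\Sigma_{jk}\Sigma_{kj})-rM_{jk}|+|\operatorname{tr}(\Sigma_{jk}\Sigma_{kl}\Sigma_{lj})-rT_{jkl}|\le C\sqrt q .
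$$

The matrix $M$ is the covariance of a scalar structural equation model with coefficient matrix $\Gamma$. It does not determine the graph. The missing information lies in the quadratic map
$$
Q(u)=F(Mu,Mu,\cdot)=P\,T(u,u,\cdot).
$$

**Lemma 2.1.** *We have $M(w_j,w_l)=v_j\mathbf 1\{j=l\}$ and*
$$
Q(w_j)=\sigma_je_j+\lambda_jw_j,\qquad \lambda_j=t_j/v_j-\sigma_j+2\sigma_j(\Gamma W^{-1})_{jj}.\tag{2.3}
$$

*Proof.* The first claim is $WMW^\top=V$. At $z=Mw_j$ we have $Wz=v_je_j$, so one third of the gradient of the cubic $F$ equals
$$
(t_j/v_j)w_j+2(\sigma_j/v_j)(\Gamma z)_jw_j+\sigma_j(e_j-w_j).
$$
Finally, $(\Gamma z)_j=v_j(\Gamma W^{-1})_{jj}$. ∎

The proof of Theorem 2.1 has two parts. We first estimate $\sigma$ and $Q$ from triples of subjects. We then show that (2.3) makes $w_j$ an attracting fixed point, and that the signs in $W$ supply a starting value for each $j$. Complete proofs are in the Supplementary Materials.

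## 3 Estimation Procedure

### 3.1 Trace statistics

Take three disjoint groups of $m=\lfloor n/3\rfloor$ subjects. Let $S_a$ be the average of $XX^\top$ in group $a$, and put $\bar S_a=S_a-\sum_j\nu_jE_j$. For $j\le k\le l$ set
$$
\hat\sigma_j=\frac{\operatorname{tr}(E_j\bar S_1)}K,\qquad \hat M_{jk}=\frac{\operatorname{tr}(E_j\bar S_1E_k\bar S_2)}r,\qquad \hat T_{jkl}=\frac{\operatorname{tr}(E_j\bar S_1E_k\bar S_2E_l\bar S_3)}r,\tag{3.1}
$$
and extend by symmetry. These statistics use only inner products between subjects at the same node. No basis is estimated.

### 3.2 Graph estimation

The tuning constants $C_1,C_2,C_3$ below depend only on $L$ and $d$.

1. For each $j$, minimize $\|u\|_1$ subject to $\|\hat Mu-e_j\|_\infty\le C_1\delta$. Use the solutions as the columns of a matrix. Set its entries of modulus at most $C_2\delta$ to zero, and average it with its transpose to obtain $\tilde P$.
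2. Compute the array $\hat T(\tilde Pe_j,\tilde Pe_k,\tilde Pe_l)$. Set its entries of modulus at most $C_3\delta$ to zero to obtain $\tilde F$. Put $\tilde Q(u)=\tilde F(\tilde P^{-1}u,\tilde P^{-1}u,\cdot)$.
3. For each $j$, let $z$ maximize $\tilde F(e_j,z,z)/\tilde P(z,z)$. Start from $u=\tilde Pz/(\tilde Pz)_j$.
4. Repeat the following update $\lceil\log_2(1/\delta)\rceil$ times:
$$
u\leftarrow\frac{\tilde Q(u)-\hat\sigma_je_j}{\tilde Q(u)_j-\hat\sigma_j}.\tag{3.2}
$$
Return $e_j-u$ as row $j$ of $\hat\Gamma$.

Step 1 consists of linear programs and Step 3 of generalized eigenvalue problems. The running time is therefore polynomial, with an exponent that does not depend on $d$.

For Theorem 2.3 we use instead any minimizer of
$$
\sum_{j\ne l}\Big[\hat M(u_j,u_l)^2+\{\hat T(u_j,u_j,u_l)-\hat\sigma_j\hat M(e_j,u_l)\}^2\Big].\tag{3.3}
$$
The minimum is over $\Gamma'\in[0,L]^{p\times p}$ with zero diagonal, where $u_j^\top$ is row $j$ of $I-\Gamma'$. If $n>K$, only $K$ subjects are used.

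### 3.3 Posterior inference

**Corollary 3.1.** *Take any prior supported on the models covered by the last statement of Theorem 2.1, with common values of the known quantities and with $B$ distributed as in Assumption 1. If the model is drawn from this prior, the expected posterior probability of the true graph is at least $1-C/p$.*

*Proof.* Let $\mathcal G'$ be a posterior draw. It has the same joint law with the data as $\mathcal G$. Hence $\mathbb P(\mathcal G'\ne\mathcal G)\le2\,\mathbb P(\hat{\mathcal G}\ne\mathcal G)$. ∎

## 4 Discussion

A cyclic graph can be learned from far fewer subjects than there are entries in one row of one effect matrix. This depends on Assumption 1, since Gaussian models with arbitrary fixed effects are not identifiable. It also requires a large effective rank. Our results therefore do not contain the fixed-dimensional theorem of Roy et al. (2023), which in addition permits a large non-causal remainder and unknown measurement variances.

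Three questions remain open. The first is the optimal dependence on $\gamma_*$. The second is a version of Theorem 2.3 for growing $p$. The third is the cost in subjects of hidden curves, or of a non-causal remainder as large as the signal.

# Supplementary Materials

## A Proof of Proposition 2.1

**Step 1: $A$ is bounded.** We show that the event $\mathcal A=\{s_{\min}(I-B)\ge c_0\}$ has probability at least $1-Cpe^{-cK}$ for some constant $c_0>0$. Here $s_{\min}$ is the smallest singular value.

We use the following inequality of Gordon (1985). Let $Y_{xy}$ and $Y'_{xy}$ be continuous centered Gaussian processes on a product of two compact sets. Suppose that $\mathbb EY_{xy}Y_{x'y'}\ge\mathbb EY'_{xy}Y'_{x'y'}$, with equality when $x=x'$. Then, for continuous deterministic $\psi$, the variable $\min_x\max_y(Y+\psi)$ stochastically dominates $\min_x\max_y(Y'+\psi)$.

For each edge take independent standard normal $g_{jl},g'_{jl}\in\mathbb R^K$ and $g''_{jl}\in\mathbb R$. For unit vectors $x,y\in\mathbb R^{pK}$, put $\psi=\langle y,x\rangle$ and
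$$
f_j=\sum_l\sqrt{\gamma_{jl}/K}\,\|x_l\|g_{jl},\qquad f'_l=\sum_j\sqrt{\gamma_{jl}/K}\,\|y_j\|g'_{jl},
$$
$$
Y=\langle y,Bx\rangle+\sum_{j,l}\sqrt{\gamma_{jl}/K}\,\|y_j\|\|x_l\|g''_{jl},\qquad Y'=\langle y,f\rangle+\langle f',x\rangle .
$$
The difference of the covariances is
$$
\sum_{j,l}\frac{\gamma_{jl}}K\big(\|x_l\|\|x'_l\|-\langle x_l,x'_l\rangle\big)\big(\|y_j\|\|y'_j\|-\langle y_j,y'_j\rangle\big),
$$
so the inequality applies.

Fix a small constant $\vartheta$. Outside an event of probability $Cpe^{-cK}$, two facts hold. First, every $|g''_{jl}|\le\vartheta\sqrt K$, so the second term of $Y$ is $O(\vartheta)$. Second, for every $j$, the at most $2d$ vectors $K^{-1/2}g_{jl}$ and $K^{-1/2}g'_{kj}$ have Gram matrix within $\vartheta$ of the identity in operator norm. With $z_j=\|x_j\|^2$ and $b_j=\|y_j\|^2$, this gives
$$
\|f_j\|^2=(1+O(\vartheta))(\Gamma z)_j,\quad \|f'_j\|^2=(1+O(\vartheta))(\Gamma^\top b)_j,\quad |\langle f_j,f'_j\rangle|\le\vartheta\sqrt{(\Gamma z)_j(\Gamma^\top b)_j}.
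$$

Let $a=W^{-1}\mathbf 1\in[1,L]^p$ and $\rho_j=\|x_j+f_j\|$. Since $Y'+\psi$ is positively homogeneous in $y$, we may choose $y_j=(x_j+f_j)/a_j$ and normalize afterwards. Then
$$
Y'+\psi=\langle y+f',x+f\rangle-\langle f',f\rangle\ge\sum_j\frac{\rho_j^2}{a_j}-\sum_j\rho_j\sqrt{(\Gamma^\top b)_j}-C\vartheta\|y\| .
$$
We have $2\rho_j\sqrt{(\Gamma^\top b)_j}\le\rho_j^2/a_j+a_j(\Gamma^\top b)_j$. Since $\Gamma a=a-\mathbf 1$, we also have $a^\top\Gamma^\top b=\sum_j\rho_j^2/a_j-\|y\|^2$. Hence
$$
Y'+\psi\ge\|y\|^2/2-C\vartheta\|y\|.
$$
Next, with entrywise square roots, the Cauchy–Schwarz inequality gives
$$
1=\|z\|_1\le L\|z-\Gamma z\|_1\le L(1+\sqrt L)\,\|\sqrt z-\sqrt{\Gamma z}\| .
$$
Therefore $L\|y\|\ge\|\rho\|\ge\{L(1+\sqrt L)\}^{-1}-C\vartheta$. For small $\vartheta$, the normalized value of $Y'+\psi$ is bounded below, uniformly in $x$, by a positive constant independent of $\vartheta$. Gordon's inequality now bounds $s_{\min}(I+B)$ from below. The matrices $B$ and $-B$ have the same law, which proves the claim.

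**Step 2: integration by parts.** We derive the Dyson equations of the model by the standard Gaussian method. The quantities $rM$ and $rT$ do not depend on $r$, so in Steps 2 and 3 we normalize with $r=K$. Write $\tau=K^{-1}\operatorname{tr}$.

Fix $\theta\in\mathbb R^p$ with $\|\theta\|_1\le3$. Let $s$ be a formal variable and work modulo $s^3$. Put
$$
D=s\sum_j\theta_jE_j,\qquad R=\Sigma+\Sigma D\Sigma+\Sigma D\Sigma D\Sigma,\qquad U=A^\top(I+DR),\qquad Z=UDA .
$$
Multiplication shows that
$$
\begin{pmatrix}R&U^\top\\U&Z\end{pmatrix}=\begin{pmatrix}-D&(I-B)^\top\\I-B&-\Omega\end{pmatrix}^{-1}.
$$
Consequently,
$$
R=\Omega U+BR,\qquad U^\top=I+\Omega Z+BU^\top,\qquad Z=UD+ZB .\tag{A.1}
$$
The derivatives in a direction $\dot B$ are
$$
\dot R=R\dot B^\top U+U^\top\dot BR,\qquad \dot U^\top=R\dot B^\top Z+U^\top\dot BU^\top,\qquad \dot Z=U\dot B^\top Z+Z\dot BU^\top.\tag{A.2}
$$

Let $\chi\in[0,1]$ be a $C$-Lipschitz function of $s_{\min}(I-B)$ that equals one on $\mathcal A$ and vanishes when $s_{\min}(I-B)\le c_0/2$. Write $x\approx y$ if every coefficient of $\chi(x-y)$ has $L^2$ norm $O(1/K)$. On $\{\chi>0\}$ all coefficients of $R,U,Z$ have bounded operator norm. The relation $\approx$ is therefore preserved under multiplication by their normalized block traces.

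For $g\sim N(0,\varsigma I)$ and a Lipschitz vector field $f$, the Gaussian divergence inequality (Nualart, 2006, Section 1.3) states that
$$
\mathbb E\{\langle g,f\rangle-\varsigma\operatorname{div}f\}^2\le\varsigma\,\mathbb E\|f\|^2+\varsigma^2\,\mathbb E\|\nabla f\|_F^2.\tag{A.3}
$$
Let $H=E_j\Omega^k$ with $0\le k\le3$. Each of $\chi\tau(HBR)$, $\chi\tau(HBU^\top)$ and $\chi\tau(HZB)$ is a sum of at most $d$ terms $\langle g,f\rangle$. In each term, $g$ is a block of $B$, the variance $\varsigma$ is $O(1/K)$, and $f$ is $\chi/K$ times a $K\times K$ matrix of bounded operator norm. Thus $\|f\|^2=O(1/K)$.

By (A.2), $\nabla f$ is an operator of norm $O(1/K)$ on a space of dimension $K^2$, plus a rank-one term of norm $O(K^{-1/2})$ coming from $\chi$. Thus $\|\nabla f\|_F=O(1)$, and the right side of (A.3) is $O(K^{-2})$.

It remains to compute $\varsigma\operatorname{div}f$. For $a$ in block $j$ and $b$ in block $l$, let $\dot B$ be the matrix unit at $(a,b)$. Then
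$$
\sum_{a,b}(J\dot B^\top J')_{ba}=\operatorname{tr}(E_lJ)\operatorname{tr}(E_jJ'),\qquad \Big|\sum_{a,b}(J\dot BJ')_{ba}\Big|\le K\|J\|\|J'\| .
$$
The terms of (A.2) containing $\dot B$ therefore contribute $O(1/K)$, and so does the derivative of $\chi$. Only the terms containing $\dot B^\top$ remain.

Put $x_j=\tau(E_jR)$ and $y_j=\tau(E_jZ)$. We have shown that
$$
\tau(HBR)\approx(\Gamma x)_j\tau(HU),\quad \tau(HBU^\top)\approx(\Gamma x)_j\tau(HZ),\quad \tau(HZB)\approx(\Gamma^\top y)_j\tau(HU).
$$
Let $\phi=s\theta+\Gamma^\top y$ and $O_j=E_j\Omega+(\Gamma x)_jE_j$. Since $H$ is symmetric, (A.1) becomes
$$
\tau(HR)\approx\tau(HO_jU),\qquad \tau(HU)\approx\tau(H)+\tau(HO_jZ),\qquad \tau(HZ)\approx\phi_j\tau(HU).
$$
The series $\phi_j$ has no constant term. Repeated substitution therefore terminates modulo $s^3$, and it gives
$$
x_j\approx\tau(O_j)+\phi_j\tau(O_j^2)+\phi_j^2\tau(O_j^3),\qquad y_j\approx\phi_j+\phi_j^2\tau(O_j).\tag{A.4}
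$$

**Step 3: solving the equations.** Let a superscript $(k)$ denote the coefficient of $s^k$, and multiply vectors entrywise. The matrices $\Gamma$ and $W^{-1}$ have bounded row and column sums. By Minkowski's inequality, they and their transposes preserve the entrywise relation $\approx$, uniformly in $p$.

Put $b=W^{-\top}\theta$. Orders zero and one of (A.4) give
$$
x^{(0)}\approx\sigma,\qquad \phi^{(1)}\approx b,\qquad x^{(1)}\approx W^{-1}Vb=M\theta .
$$
Order two gives
$$
W^\top\phi^{(2)}\approx\Gamma^\top(\sigma b^2),\qquad Wx^{(2)}\approx V\phi^{(2)}+2\sigma b\,(\Gamma M\theta)+tb^2 .
$$
The first relation implies $b^\top V\phi^{(2)}\approx(\Gamma M\theta)^\top(\sigma b^2)$. Since $\|b\|_1\le3L$, the second then implies
$$
\theta^\top x^{(2)}=b^\top Wx^{(2)}\approx\sum_k\{t_kb_k^3+3\sigma_kb_k^2(\Gamma M\theta)_k\}=T(\theta,\theta,\theta).
$$
The left side is the cubic form of the array $\tau(\Sigma_{jk}\Sigma_{kl}\Sigma_{lj})$. This array is symmetric, by cyclicity and transposition. Polarization shows that each of the three differences in the proposition, multiplied by $\chi$, has $L^2$ norm $O(1)$.

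**Step 4: concentration.** We may assume $\mathbb P(\mathcal A)\ge0.9$, since otherwise the assertion is vacuous for large $C$. The identity $A-A'=A(B-B')A'$ shows that each trace is $C\sqrt K$-Lipschitz on $\mathcal A$ in the Frobenius norm. Extend it to all $B$ with the same Lipschitz constant.

By Step 3 and Markov's inequality, the median of the extension is within $C$ of the claimed value. The entries of $B$ have variance at most $L/K$. Gaussian concentration therefore bounds the deviation from the median by $C\sqrt q$, with probability at least $1-2e^{-4q}$. A union bound over at most $3p^3$ traces completes the proof. ∎

## B Proof of Theorem 2.1

We first record some bounds. Assumptions 2 and 3 give $h_j\le\sigma_j\le L^2/\kappa$ and $\operatorname{tr}(\Omega_j+h_jI)=K\sigma_j\le L^2r$. It follows that $1/L\le v_j\le C$ and $t_j\le C$. The Cauchy–Schwarz inequality gives $t_j\ge v_j^2/L^2$. The matrices $W,W^{-1},M,P$ have bounded absolute row and column sums, and hence bounded operator norms.

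Write $F=F_0+F_1$ for the two terms in (2.2). As trilinear forms on Euclidean space,
$$
\|F_0\|\le C,\qquad \|F_1\|\le C/\kappa.\tag{B.1}
$$

**Step 1: sampling error.** This step holds for every $\kappa\ge1$. Condition on a matrix $B$ satisfying Proposition 2.1, and let $\Xi=\mathrm{Cov}(X\mid B)$. Then $\|\Xi\|\le C$ and $\operatorname{tr}\Xi_{jj}\le Cr$.

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Let $\xi$ have independent centered coordinates with variance one and sub-Gaussian norm at most $L$. Then, for a deterministic matrix $J$, with probability at least $1-2e^{-y}$,
$$
|\xi^\top J\xi-\operatorname{tr}J|\le C(\|J\|_F\sqrt y+\|J\|y).
$$
Take $y=4q\le Cm$. For any $J$ independent of group $a$, with probability at least $1-2e^{-4q}$,
$$
|\operatorname{tr}\{J(S_a-\Xi)\}|\le C\|J\|_F\sqrt{q/n}.\tag{B.2}
$$

Let $X_{a,j}$ be the $m_j\times m$ data matrix of node $j$ in group $a$. Apply Hanson–Wright to $\|X_{a,j}u\|^2$ with $y=4q+3m$, for $u$ in a $1/4$-net of the unit sphere of size at most $9^m$. This gives $\|X_{a,j}\|\le C\sqrt r$ for all $a,j$, with probability at least $1-Ce^{-q}$. Hence
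$$
\|E_k\Xi E_j\|_F\le C\sqrt r,\qquad \|E_kS_aE_j\|_F\le Cr/\sqrt n .
$$
Replace the factors $S_a$ by $\Xi$ one at a time, using (B.2). For $a\ne b$ this yields
$$
|\operatorname{tr}\{E_j(S_a-\Xi)\}|\le C\sqrt{rq/n},\qquad |\operatorname{tr}(E_jS_aE_kS_b)-\operatorname{tr}(E_j\Xi E_k\Xi)|\le Cr\sqrt q/n .
$$
In particular, $\|X_{2,l}^\top X_{3,l}\|_F^2=m^2\operatorname{tr}(E_lS_2E_lS_3)\le Cm^2r$. Therefore
$$
\|E_kS_2E_lS_3E_j\|_F\le m^{-2}\|X_{2,k}\|\,\|X_{2,l}^\top X_{3,l}\|_F\,\|X_{3,j}\|\le Cr^{3/2}/n .
$$
Replacing $S_1,S_2,S_3$ in turn, and using $n\le r$, we obtain
$$
|\operatorname{tr}(E_jS_1E_kS_2E_lS_3)-\operatorname{tr}(E_j\Xi E_k\Xi E_l\Xi)|\le Cr\sqrt{rq/n^3}.
$$
We have used $O(p^3)$ instances of (B.2), so all these bounds hold together with probability at least $1-Ce^{-q}$.

Expanding $\bar S_a$ writes each trace in (3.1) as a constant plus a combination of the preceding traces with bounded coefficients. The same error bound thus holds with $\bar S_a$ in place of $S_a$ and $\Phi\Sigma\Phi^\top+\mathrm{Cov}(\beta)$ in place of $\Xi$, where $\Phi=\mathrm{diag}(\Phi_j)$.

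Every block of $\mathrm{Cov}(\beta)$ has nuclear norm at most $\eta r$, so deleting this term changes each trace by $O(\eta r)$. The matrices $\Phi_j$ then cancel. Since $\sqrt q/r\le\delta$, Proposition 2.1 gives
$$
\max_j|\hat\sigma_j-\sigma_j|+\max_{j,k}|\hat M_{jk}-M_{jk}|+\max_{j,k,l}|\hat T_{jkl}-T_{jkl}|\le C\delta\tag{B.3}
$$
with probability at least $1-Ce^{-q}-Cpe^{-cK}$. When $K\ge\kappa_0r\ge\kappa_0q$ and $\kappa_0$ is large, the last term is at most $Ce^{-q}$. The rest of the proof is deterministic.

**Step 2: from entrywise errors to operator norms.** For large $C_1$, the vector $Pe_j$ is feasible in the $j$th linear program. The solution $u$ therefore satisfies $\|u\|_1\le C$ and
$$
\|u-Pe_j\|_\infty\le C\|Mu-e_j\|_\infty\le C\delta .
$$
Choose $C_2$ larger than the last constant. Then $\tilde P$ is supported inside the support of $P$ and has entrywise error $O(\delta)$. Each column of $P=W^\top V^{-1}W$ has at most $(d+1)^2$ nonzero entries. Thus $\tilde P-P$ has absolute row and column sums $O(\delta)$.

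Together with (B.3), this shows that $\hat T(\tilde Pe_j,\tilde Pe_k,\tilde Pe_l)=F_{jkl}+O(\delta)$. For large $C_3$, the array $\tilde F$ is supported inside the support of $F$ and has entrywise error $O(\delta)$.

By (2.2), $F_{jkl}$ vanishes unless $j,k,l$ lie in a common set $\{i\}\cup\mathrm{pa}(i)$. Each index belongs to a bounded number of such triples, so $\|\tilde F-F\|\le C\delta$. For small $\delta$, it follows that $\tilde P$ is positive definite and
$$
\|\tilde Q(u)-Q(u)\|\le C\delta\|u\|^2.\tag{B.4}
$$

**Step 3: the starting value.** In the coordinates $y=V^{-1/2}Wz$,
$$
P(z,z)=\|y\|^2,\qquad F_0(e_j,z,z)=\sum_k\frac{t_k}{v_k^2}W_{kj}y_k^2 .
$$
The coefficient with $k=j$ is at least $c$. Every other coefficient is nonpositive, because the entries of $\Gamma$ are nonnegative.

By (B.1) and Step 2, the quotient maximized by the algorithm differs from $F_0(e_j,z,z)/P(z,z)$ by $O(\kappa^{-1}+\delta)$, uniformly in $z$. A maximizer with $\|y\|=1$ must therefore have $1-y_j^2=O(\kappa^{-1}+\delta)$. Since $Pz=W^\top V^{-1/2}y$, the starting value satisfies
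$$
\|u-w_j\|\le C\sqrt{\kappa^{-1}+\delta}.
$$

**Step 4: contraction.** Let $u=w_j+\Delta$ with $\|\Delta\|\le1$, and put $b=W^{-\top}\Delta$. Then
$$
F_0(Mu,Mu,\cdot)=\sum_k\frac{t_k}{v_k}(\mathbf 1\{k=j\}+b_k)^2w_k .
$$
The part of this expression that is linear in $\Delta$ is a multiple of $w_j$. Combining this with (2.3), (B.1), (B.3) and (B.4) gives
$$
\tilde Q(u)-\hat\sigma_je_j=(\lambda_j+2b_jt_j/v_j)\,w_j+O(\|\Delta\|^2+\|\Delta\|/\kappa+\delta).
$$
For large $\kappa_0$ we have $\lambda_j\ge c$. The $j$th coordinate of $w_j$ is one. So, for small $\|\Delta\|$ and $\delta$, the update (3.2) has error at most
$$
C(\|\Delta\|^2+\|\Delta\|/\kappa+\delta)\le\tfrac12\|\Delta\|+C\delta .
$$
By Step 3, the iteration starts and stays in this range when $\kappa_0$ is large and $\delta$ is small. After $\lceil\log_2(1/\delta)\rceil$ updates the error is $O(\delta)$.

For the last statement of the theorem, take $q=\log p$. The condition $q\le n$ holds because $\log^2p\le r$. ∎

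## C Proof of Theorem 2.2

**Step 1: a pair of models.** Consider the graph $1\to2$ with strength $1/2$. Let $\Omega_1$ be a projection of rank $r$. Put $b^2=1/2-3/(2\kappa)$, and let $\Omega_2$ have eigenvalues $\mu_i$ with multiplicities $N_i$, where
$$
(\mu_1,\mu_2,\mu_3)=(1+b,\,1-b,\,0),\qquad (N_1,N_2,N_3)=(r/4,\,r/4,\,K-r/2).
$$
The assumptions hold with $L=2$. The second model is obtained by exchanging the two nodes.

Draw $\Phi_1,\Phi_2$ independently and uniformly from the orthogonal group of $\mathbb R^K$. Given the two $n\times n$ Gram matrices of the subjects, the data then have the same law in both models. It suffices to compare the laws $\mathbb P_\to$ and $\mathbb P_\leftarrow$ of these Gram matrices.

Under $\mathbb P_\to$, node 1 has Gram matrix $G_0\sim\mathrm{Wishart}(r,I)$. Integrating out $B_{21}$ shows that node 2 has Gram matrix $G_1+G_2+G_3$, where, given $G_0$, the summands are independent and
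$$
G_i\sim\mathrm{Wishart}(N_i,H_i),\qquad H_i=\mu_iI+G_0/(2K).
$$

**Step 2: a symmetric Gaussian reference.** Let $Z_0,\dots,Z_3$ be independent GOE matrices, that is, symmetric matrices with independent centered Gaussian entries of variance one above the diagonal and two on it. Put $a_i=\mu_i+r/(2K)$. Define a reference law $\mathbb Q$ by
$$
G_0=rI+\sqrt r\,Z_0,\qquad G_i=N_iH_i+\sqrt{N_i}\,a_iZ_i .
$$
We have $\sum_iN_i\mu_i=r/2$, and the choice of $b$ gives $\sum_iN_ia_i^2=3r/4$. Under $\mathbb Q$, the Gram matrices of the two nodes are therefore
$$
rI+\sqrt r\,Z_0\qquad\text{and}\qquad rI+\sqrt r\,\big(\tfrac12Z_0+\tfrac{\sqrt3}2Z\big),
$$
with $Z$ an independent GOE matrix. Their joint law $\bar{\mathbb Q}$ is invariant under exchanging the nodes.

**Step 3: the density ratio.** Assume $n\le r/8$ and put $\rho=n^3/r$. Let $\ell_N$ be the log density ratio of $\{\mathrm{Wishart}(N,I)-NI\}/\sqrt N$ to the GOE. For $N\ge2n$ and $\|Z\|\le\sqrt N/2$, the Wishart density gives
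$$
\ell_N(Z)=\ell_N(0)+\frac{N-n-1}2\log\det\Big(I+\frac Z{\sqrt N}\Big)-\frac{\sqrt N}2\operatorname{tr}Z+\frac14\operatorname{tr}Z^2 ,
$$
$$
\ell_N(0)=\sum_{k=0}^{n-1}\Big\{\frac{N-k-1}2\log\frac N2-\frac N2+\frac{\log2\pi}2-\log\Gamma_{\!E}\Big(\frac{N-k}2\Big)\Big\},
$$
where $\Gamma_{\!E}$ is Euler's gamma function. By Stirling's formula, the $k$th summand is $O((k+1)^2/N)$. Taylor expansion then gives
$$
\ell_N(Z)=\frac{\operatorname{tr}Z^3-3(n+1)\operatorname{tr}Z}{6\sqrt N}+O\Big(\frac{n^3+n\operatorname{tr}Z^2+\operatorname{tr}Z^4}N\Big).\tag{C.1}
$$

Suppose $Z$ is symmetric, with independent centered Gaussian entries of bounded variance. Then
$$
\mathbb E(\operatorname{tr}Z)^2\le Cn,\qquad \mathbb E\operatorname{tr}Z^2\le Cn^2,\qquad \mathbb E\operatorname{tr}Z^4\le Cn^3 .
$$
The variable $\operatorname{tr}Z^3$ is centered, so the Gaussian Poincaré inequality gives $\mathbb E(\operatorname{tr}Z^3)^2\le C\,\mathbb E\operatorname{tr}Z^4\le Cn^3$. For $N\ge r/4$, the right side of (C.1) thus has $L^1$ norm $O(\sqrt\rho+\rho)$.

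Let $\mathcal E=\{\max_i\|Z_i\|\le\sqrt r/8\}$. Since $\mathbb E\|Z_i\|^2\le Cn$, we have $\mathbb Q(\mathcal E)\ge1-Cn/r$. Write
$$
J_i=H_i/a_i=I+\pi_iZ_0/\sqrt r,\qquad Z'_i=J_i^{-1/2}Z_iJ_i^{-1/2},
$$
where $\pi_i=r/(2Ka_i)\le1$. On $\mathcal E$, the log density ratio of the true law of $(G_0,\dots,G_3)$ to $\mathbb Q$ is
$$
\Lambda=\ell_r(Z_0)+\sum_{i=1}^3\{\ell_{N_i}(Z'_i)+\Lambda_i\},\qquad \Lambda_i=\frac12\sum_{k\le l}\Big\{g_{kl}^2\Big(1-\frac1{x_kx_l}\Big)-\log(x_kx_l)\Big\}.
$$
Here $x_k\in[7/8,9/8]$ are the eigenvalues of $J_i$, and the $g_{kl}$ are the standardized entries of $Z_i$ in an eigenbasis of $Z_0$.

Condition on $Z_0$ with $\|Z_0\|\le\sqrt r/8$. The $g_{kl}$ are then independent standard normal variables. The mean and variance of $\Lambda_i$ are both
$$
O\Big(\sum_{k\le l}(x_kx_l-1)^2\Big)=O(n\operatorname{tr}Z_0^2/r).
$$
In the same basis, $Z'_i$ has independent Gaussian entries of bounded variance. On $\mathcal E$ we have $\|Z'_i\|\le\sqrt r/7\le\sqrt{N_i}/2$, so (C.1) applies. We conclude that
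$$
\mathbb E_{\mathbb Q}\,|\Lambda|\mathbf 1_{\mathcal E}\le C(\sqrt\rho+\rho).
$$

**Step 4: overlap.** Fix $\vartheta\in(0,1/4)$ and put $y=C(\sqrt\rho+\rho)/\vartheta$. By Markov's inequality, $\Lambda\ge-y$ on an event of $\mathbb Q$-probability at least $1-\vartheta-Cn/r$.

Pass to the Gram matrices of the two nodes. We obtain $\mathbb P_\to\ge e^{-y}\mathbb Q'$ for a measure $\mathbb Q'\le\bar{\mathbb Q}$ of mass at least $1-\vartheta-Cn/r$. By symmetry, $\mathbb P_\leftarrow\ge e^{-y}\mathbb Q''$ for another such measure. Since $\min(\mathbb Q',\mathbb Q'')\ge\mathbb Q'+\mathbb Q''-\bar{\mathbb Q}$,
$$
\omega:=\int\min(d\mathbb P_\to,d\mathbb P_\leftarrow)\ge(1-2\vartheta-Cn/r)\exp\{-C(\sqrt\rho+\rho)/\vartheta\}.
$$
With equal prior probabilities, the best test of direction succeeds with probability $1-\omega/2$. If $\rho\to0$, take $\vartheta=\rho^{1/4}$. Then $\omega\to1$, which proves (b).

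For (a), take $\lfloor p/2\rfloor$ independent pairs and orient each by a fair coin. Add an isolated node if $p$ is odd. The hypotheses give $n\le r^{2/3}$ and $r\ge\log p_0$, so $n/r$ is small when $p_0$ is large. With $\vartheta=1/8$ and $\rho\le c\log p$ for small $c$, we get $\omega\ge c'p^{-1/2}$.

The posterior factorizes over the pairs. The best probability of orienting all of them correctly is therefore
$$
(1-\omega/2)^{\lfloor p/2\rfloor}\le e^{-c\sqrt p}.
$$
This bounds the average over orientations and bases, so it also bounds the success probability for some fixed choice of them. ∎

## D Proof of Theorem 2.3

In this section $\sigma,v,t,M,T,Q$ denote the limits as $K\to\infty$, and constants may depend on $\Gamma^0$ and $(\omega_{jk})$. These limits, and $P$, are rational functions of $\gamma$ that are regular at zero. Consider the following system for $u_1,\dots,u_p\in\mathbb C^p$ and $\mu_1,\dots,\mu_p\in\mathbb C$:
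$$
\Psi_j(u_j):=Q(u_j)-\sigma_j(u_j)_j^2e_j=\mu_ju_j,\qquad M(u_j,u_l)=0\quad(j\ne l).\tag{D.1}
$$
By Lemma 2.1, $u_j=w_j$ is a solution. Call $\gamma\in\mathbb C$ *exceptional* if it is a pole of the coefficients, or if there is a different solution with $(u_j)_j=1$ for all $j$.

By Chevalley's theorem, a projection of a constructible set is constructible. The set $\mathcal F$ of exceptional values is therefore finite or cofinite in $\mathbb C$. Suppose it is cofinite. Then there are different solutions along a real sequence $\gamma\downarrow0$. We derive a contradiction, using the fact that each pair $(u_j,\mu_j)$ in (D.1) may be rescaled.

**Step 1: the limit is a permutation.** Rescale so that $\|u_j\|=1$. The $\mu_j$ are then bounded, and we pass to a convergent subsequence. At $\gamma=0$, the $l$th coordinate of $\Psi_j(u)$ is $a_{jl}u_l^2$, where
$$
a_{jl}=\omega_{l3}/\omega_{l2}-\mathbf 1\{l=j\}\,\omega_{j1}.
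$$
These numbers are positive, because $\omega_{j3}/\omega_{j2}\ge\omega_{j2}/\omega_{j1}>\omega_{j1}$.

Hence the limit of $\mu_j$ is nonzero, and the limit of $u_j/\mu_j$ has $l$th coordinate $0$ or $1/a_{jl}$. At $\gamma=0$ the matrix $M$ is positive and diagonal. Orthogonality thus forces these $p$ nonzero nonnegative vectors to have disjoint supports. So there is a permutation $\pi$ such that $u_j$ tends to a multiple of $e_{\pi(j)}$.

**Step 2: the permutation is the identity.** For $k=\pi(j)$, rescale again so that
$$
u_j=w_k+\sum_{l\ne k}b_{kl}w_l,\qquad b_k=(b_{kl})_{l\ne k}\to0,\qquad \mu_j\to a_{jk}>0 .
$$
We have $e_k=\sum_l(W^{-1})_{kl}w_l$. By (2.3), for $l\ne k$ the coefficient of $w_l$ in $\Psi_j(w_k)$ is
$$
\rho_{kl}=\sigma_k(W^{-1})_{kl}-\sigma_jW_{kj}^2(W^{-1})_{jl}.
$$
This vanishes if $j=k$, and it also vanishes if $k$ has no parents. For $j\ne k$ it equals $\gamma\,\omega_{k1}\Gamma^0_{kl}+O(\gamma^2)$.

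At $\gamma=0$, the $l$th coordinate of $\Psi_j$ has zero gradient at $e_k$. Therefore (D.1) gives
$$
\mu_jb_{kl}=\rho_{kl}+O(\gamma\|b_k\|+\|b_k\|^2).
$$
For small $\gamma$, it follows that $\|b_k\|\le C\max_l|\rho_{kl}|=O(\gamma)$. In particular, $b_k=0$ if $j=k$ or if $k$ has no parents. If $j\ne k$, then
$$
b_{kl}/\gamma\to\omega_{k1}\Gamma^0_{kl}/a_{jk}\ge0 .
$$

Orthogonality gives $v_lb_{kl}+v_kb_{lk}=O(\gamma^2)$ for $k\ne l$. After division by $\gamma$, both terms have nonnegative limits, so both limits are zero. Hence, if $k=\pi(j)\ne j$, then $k$ has no parents. In that case $b_k=0$ and $u_j$ is a multiple of $w_k=e_k$. This contradicts $(u_j)_j\ne0$.

So $\pi$ is the identity and every $b_k$ is zero. The solution is then $(w_j)$, which is the desired contradiction. Thus $\mathcal F$ is finite.

**Step 3: consistency.** Let $\gamma\notin\mathcal F$ and $n^3/K\to\infty$. Apply (B.3) with $q\to\infty$ slowly enough that $\delta\to0$. The criterion (3.3) then converges in probability, uniformly on its compact domain, to the same expression with $\sigma,M,T$ in place of their estimates. By Lemma 2.1, this limit vanishes at $\Gamma$.

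At any zero of the limit, the real nonzero vectors $u_j$ are orthogonal with respect to the positive definite matrix $M$, so they form a basis. The vector $Q(u_j)-\sigma_je_j$ is $M$-orthogonal to every $u_l$ with $l\ne j$, and is therefore a multiple of $u_j$. Thus (D.1) holds, and $u_j=w_j$ for all $j$.

The limit criterion is continuous and has $\Gamma$ as its only zero. Hence the minimizers of (3.3) converge to $\Gamma$ in probability. ∎
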